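# BEST-ARM IDENTIFICATION IN FACTORED MULTI-AGENT BANDITS VIA ENVELOPE MESSAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal Best-Arm Identification (BAI) in factored Multi-Agent Multi-Armed Bandits (MAMABs) rests on the characteristic time, a convex program with exponentially many constraints. A recent Junction-Tree (JT) formulation approximates it within a factor $1+\varepsilon$, at a size quadratic in both $1/\varepsilon$ and the ratio of the reward range to the minimum gap. We replace its gap-indexed messages by pruned envelopes of parabolas. For fixed induced width and number of local actions, this gives the characteristic time and a near-optimal allocation in $\widetilde O(\varepsilon^{-1/2})$ operations, times a polynomial in the numbers of agents and factors. The bound does not depend on ranges or gaps. We prove that the exponent $1/2$ is unconditionally optimal for message size, that a smaller exponent in running time would improve Bellman's bound for Subset Sum by a power of the target, and that exact computation is NP-hard on binary-action trees. We also obtain an asymptotically optimal δ-correct algorithm with a finite-confidence bound and sublinear total planning time.

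## 1 INTRODUCTION

In a factored MAMAB, each of $N$ agents picks one of $K$ actions. The team then observes $\rho$ noisy local rewards, each depending on a few agents. Fixed-confidence BAI asks for the best of the $K^N$ joint actions with error probability at most $\delta$. The number of rounds needed is governed by the *characteristic time* $T^\star_\theta$, the value of an allocation problem with one constraint per joint action (Garivier and Kaufmann, 2016; Vannella et al., 2023).

Anonymous (2026) writes this problem as a second-order cone program (SOCP) on a JT. The program has $O((NH^2+\rho)K^{w+1})$ constraints, where $w$ is the induced width and $H$ counts cumulative gap values. Since $H$ can be $2^N$, that work rounds the means. A $(1+\varepsilon)$-approximation then has $H=O(\rho R_\theta/\varepsilon)$, where $R_\theta$ is the sum of the factor ranges divided by the minimum gap. The ratio $R_\theta$ can be exponential in the input length.

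Rounding a gap by $h$ causes an error of order $h$. We leave gaps exact and discard partial actions instead. Each partial action defines a parabola in the gap contributed by the rest of the tree, and only the lower envelope of these parabolas matters. Thinning the envelope at resolution $h$ causes an error of order $h^2$, so resolution $\sqrt\varepsilon$ suffices.

**Contributions.**

1. **A gap-free scheme with accuracy exponent 1/2.** Messages have $\widetilde O(\sqrt{N/\varepsilon})$ entries per separator assignment, in place of $O(\rho R_\theta/\varepsilon)$. For fixed $K$ and $w$, the entire optimization takes $\mathrm{poly}(N,\rho)\,\widetilde O(\varepsilon^{-1/2})$ operations. It also produces a certifying SOCP whose size grows as $\log^2(1/\varepsilon)$, in place of $\varepsilon^{-2}$ (Thm. 4).
2. **Lower bounds.** Approximating the objective requires $\Omega(\varepsilon^{-1/2})$ bits to cross a separator, under any encoding. Computing $T^\star_\theta$ is NP-hard at width one, and a better time exponent would give a faster Subset Sum algorithm (Thm. 5).
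3. **Envelope Track-and-Stop.** The resulting learner is δ-PAC and asymptotically optimal. It has an explicit bound at every confidence level, and spends $\widetilde O(t^{3/4})$ operations on planning over $t$ rounds (Thm. 6).

## 2 RELATED WORK

**Factored multi-agent bandits.** Vannella et al. (2023) prove the lower bound of Sec. 4 and optimize a mean-field surrogate. The closest work is Anonymous (2026), whose Thm. 5 and Prop. 6 we improve in the approximate regime. We keep its description of allocations by bag marginals and replace its treatment of competitors. Its learner, JT-TaS, has only an asymptotic sample guarantee.

**Combinatorial BAI.** Chen et al. (2017) solve allocation programs by the ellipsoid method, separating with approximate Pareto curves (Papadimitriou and Yannakakis, 2000). Our outer loop follows theirs. Pareto curves can also yield gap-free schemes, but they may need order $1/\varepsilon$ points. Cuvelier et al. (2021) solve the analogous regret program in pseudo-polynomial time. Jourdan et al. (2021) and Tzeng et al. (2023) give oracle-based, asymptotically optimal learners. The latter also give a polynomial moderate-confidence bound, and their stated cost for the inner problem is instance-dependent and quadratic in $1/\varepsilon$. The bounds of Katz-Samuels et al. (2020) can be smaller than ours at moderate confidence, but lack the exact leading constant.

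**Graphical inference and approximation.** We use three known ideas:

- reparameterization by max-sum messages (Wainwright and Jordan, 2008);
- approximate pruning of value functions (Lincoln and Rantzer, 2006);
- conversion of tree decompositions into paths (Korach and Solel, 1993).

The square root has the same origin as the quadratic convergence of polygonal approximations to convex functions (Rote, 1992). Our inner problem is related to half-product minimization, where the schemes of Erel and Ghosh (2008) and Kellerer and Strusevich (2013) are linear in $1/\varepsilon$. To our knowledge, the exponent $1/2$ for the characteristic time and the lower bounds of Thm. 5 are new.

## 3 PROBLEM SETTING

**Factored reward model.** A joint action $a$ assigns one of $K\ge2$ actions to each agent. Factor $e\in[\rho]$ has a nonempty scope $\mathcal S_e\subseteq[N]$, and $a_e$ is the restriction of $a$ to it. There are $d=\sum_eK^{|\mathcal S_e|}$ local configurations $(e,x)$, and an instance is a vector $\theta\in\mathbb R^d$. Playing $a$ reveals independent rewards $\mathcal N(\theta_{e,a_e},\sigma^2)$, one per factor, with $\sigma$ known.

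We assume that $\theta(a)=\sum_e\theta_{e,a_e}$ has a unique maximizer $a^\star$. Every other action is a *competitor*. Write $\Delta(a)=\theta(a^\star)-\theta(a)$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta(a)$.

**Best-Arm Identification.** A learner samples adaptively, stops at a time $\tau$, and recommends an action. For $\delta\in(0,1/2)$, it is *δ-PAC* if on every instance it stops almost surely and errs with probability at most $\delta$.

**Computation.** We count arithmetic operations and comparisons. For rational means, the offline bounds also hold for bit operations, up to a factor polynomial in the input length and $\log(1/\varepsilon)$.

## 4 SAMPLE-COMPLEXITY LOWER BOUND

Let $\mathcal V\subset\mathbb R^d$ be the set of *allocations*, that is, factor marginals of distributions over joint actions. For any $v\in\mathbb R_+^d$, with $1/0=\infty$, define

$$c_v(a)=\sum_{e:\,a_e\ne a_e^\star}\Big(\frac1{v_{e,a_e^\star}}+\frac1{v_{e,a_e}}\Big),\qquad T_\theta(v)=\max_{a\ne a^\star}\frac{c_v(a)}{\Delta(a)^2},\qquad T_\theta^\star=\min_{v\in\mathcal V}T_\theta(v).\tag{1}$$

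We call $c_v(a)$ the *cost* of $a$.

**Theorem 1** (Vannella et al., 2023). *Every δ-PAC learner has $\mathbb E_\theta[\tau]\ge2\sigma^2T_\theta^\star\,\mathrm{kl}(1-\delta,\delta)$, where $\mathrm{kl}$ is the Bernoulli relative entropy.*

Every competitor costs at least $4$ under any allocation, and at most $2d$ under the uniform allocation $v^0$. Hence

$$4/\Delta_{\min}^2\le T^\star_\theta\le T_\theta(v^0)\le 2d/\Delta_{\min}^2.\tag{2}$$

## 5 ENVELOPE REPRESENTATION OF THE CHARACTERISTIC TIME

**Junction-tree setup.** A JT of width $w$ is a tree of at most $N$ bags, each holding at most $w+1$ agents. Every scope lies in a bag, and the bags containing any given agent form a subtree. Put $M=NK^{w+1}$.

Let $\mathcal M$ be the polytope of bag distributions that agree on the intersections of adjacent bags. Let $v^\mu$ denote the factor marginals of $\mu\in\mathcal M$. The JT theorem gives $\mathcal V=\{v^\mu:\mu\in\mathcal M\}$ (Wainwright and Jordan, 2008, Sec. 2.5).

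Root the tree, and let $S_C$ be the intersection of bag $C$ with its parent (empty at the root). Assign each factor to one bag containing its scope. This writes $\theta(a)=\sum_C\theta_C(a_C)$ and $c_v(a)=\sum_Cc_C(a_C)$.

**Lemma 2** (Nonnegative local gaps). *In $O(M+\rho K^{w+1})$ operations one can test whether the best action is unique, and compute $a^\star$, $\Delta_{\min}$, and tables $g_C\ge0$ with $\Delta(a)=\sum_Cg_C(a_C)$.*

**Competing actions.** We have $T_\theta(v)>t$ exactly when $t\Delta(a)^2-c_v(a)<0$ for some $a$. Consider a partial action with gap $g$ and cost $c$, and suppose the other bags add gap $s$. Up to their cost, this expression is the parabola $t(s+g)^2-c$. A message therefore needs only enough *records* $(g,c)$ to approximate the lower envelope of these parabolas.

**Proposition 3** (Envelope messages). *Let $v\in\mathcal V$ have smallest entry $v_{\min}>0$. Let $t\ge4/\Delta_{\min}^2$ and $\varepsilon\in(0,1/2]$. One upward pass either finds a competitor with $c_v(a)>(1-\varepsilon)t\Delta(a)^2$ or correctly asserts that $T_\theta(v)\le t$. For each bag or separator assignment, its tables hold at most*

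$$E=O\big(\sqrt{N/\varepsilon}\,\log(\rho/v_{\min})\big)$$

*records. The pass takes $O(ME^2\log(ME)+\rho K^{w+1})$ operations, and $E^2$ improves to $E$ when the JT is a path. With $O(\log(\rho/(\varepsilon v_{\min})))$ passes one obtains a number in $[T_\theta(v),(1+\varepsilon)T_\theta(v)]$.*

The proofs are in Apps. A.1 and A.2.

**Optimal allocations.** For a set $\mathcal B$ of competitors, let $T^\star_{\mathcal B}$ be the value of (1) with the maximum restricted to $\mathcal B$. This is an SOCP over $\mathcal M$, with $d$ cones for the reciprocals and $|\mathcal B|$ further linear constraints.

**Theorem 4** (Gap-free computation of the characteristic time). *Given $\theta$, a JT of width $w$, and $\varepsilon\in(0,1]$, a deterministic algorithm returns $\mu\in\mathcal M$, a number $\overline T$, and a set $\mathcal B$ of $O(M^2\log^2(Md/\varepsilon))$ competitors such that*

$$\frac{\overline T}{1+\varepsilon}\le T^\star_{\mathcal B}\le T_\theta^\star\le T_\theta(v^\mu)\le\overline T.$$

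*Its number of operations is at most*

$$\mathrm{poly}\big(M,\rho,\log(1/\varepsilon)\big)\cdot\min\big\{\varepsilon^{-1},\ \kappa\,\varepsilon^{-1/2}\big\},$$

*where the polynomial is universal. One may take $\kappa=K^{w'+1}$ if a path-shaped JT of width $w'$ is supplied, and $\kappa=(2N)^{(w+1)\log_2K}$ in all cases.*

The proof is in App. A.3. The first term of the minimum removes $R_\theta$ and halves the earlier exponent on every JT. The second gives exponent $1/2$ for every fixed $K$ and $w$. Chains, stars, rings and grids have path-shaped JTs with $w'=O(w)$, so for them $\kappa$ is absorbed by the polynomial. Unlike the earlier formulation, the small SOCP certifies the optimal value only, and the algorithm supplies the allocation separately.

**Accuracy-complexity trade-off.** The next result limits further improvement.

**Theorem 5** (Lower bounds).

*(a) For every sufficiently small $\varepsilon$, there are two scopes on $O(\log(1/\varepsilon))$ binary agents, sharing one agent, and a public allocation $v$ with $v_{\min}\ge\sqrt\varepsilon$, such that the following holds. If two parties each know one reward table, any randomized interactive protocol that outputs a number in $[T_\theta(v),(1+\varepsilon)T_\theta(v)]$ with probability $2/3$ exchanges $\Omega(\varepsilon^{-1/2})$ bits in the worst case.*

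*(b) Fix $K\ge2$. Subset Sum with $m$ items and target $B$ reduces in polynomial time to approximating $T^\star_\theta$ within a factor $1+\varepsilon$, where $1/\varepsilon=O(m^4B^2)$. The instance has $O(m)$ agents, pairwise factors forming a tree, and means of $O(\log(mB))$ bits.*

The proof is in App. B. On the instances of (a), Prop. 3 sends $\widetilde O(\varepsilon^{-1/2})$ numbers, so its exponent is optimal unconditionally.

By (b), computing $T^\star_\theta$ to polynomially many bits is NP-hard at width one. Moreover, running time $\varepsilon^{-\alpha}$ times a polynomial in the input length would solve Subset Sum in time $B^{2\alpha}\mathrm{poly}(m,\log B)$. For $\alpha<1/2$, this beats Bellman's $O(mB)$ bound by a power of $B$, and we know of no such algorithm.

Abboud et al. (2022) exclude such an algorithm under the Strong Exponential Time Hypothesis. However, a refutation of even the weaker Exponential Time Hypothesis has been announced (OpenAI, 2026). We assume neither hypothesis, and for running time we claim only the reduction.

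## 6 ENVELOPE TRACK-AND-STOP

The learner follows the Track-and-Stop principle (Garivier and Kaufmann, 2016) in blocks of growing length. Define

$$I_\vartheta(v)=\frac1{2\sigma^2T_\vartheta(v)},\qquad \beta(t,x)=x+1+d\log\big(1+t(1+x)\big),\qquad L=\log(1/\delta).$$

Before block $k$, let $t_k$ be the elapsed time, $\mathbf n_k\in\mathbb N^d$ the observation counts, and $\hat\theta_k$ the empirical means. The evidence is $Z_k=I_{\hat\theta_k}(\mathbf n_k)$, with $Z_k=0$ if the empirical best action is tied.

**Algorithm 1: Envelope Track-and-Stop.** Play $d$ actions that cover all local configurations. Then, for $k=1,2,\dots$:

1. Apply Prop. 3 to $\mathbf n_k/t_k$ to compute $\underline Z_k\in[Z_k/(1+1/k),\,Z_k]$.
2. If $\underline Z_k>\beta(t_k,L)$, stop and return the empirical best action.
3. If $\underline Z_k\ge16\,\beta(t_k,8\log(k+1))$, let $\nu_k$ be the allocation of Thm. 4 for $\hat\theta_k$ and $\varepsilon=1/k$. Otherwise let $\nu_k=v^0$.
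4. Write $\nu_k$ as a mixture of at most $d$ joint actions with weights $p_a$. Play each of them $\lceil kp_a\rceil$ times.

**Theorem 6** (Finite-confidence bound and asymptotic optimality). *Algorithm 1 is δ-PAC. With $\Lambda=2\sigma^2T^\star_\theta$ and a universal constant $C$,*

$$\mathbb E_\theta[\tau]\le\Big(\sqrt{\Lambda L}+Cd\sqrt{(1+\Lambda)\log\big(d(1+\Lambda)(1+L)\big)}\Big)^2.$$

*In particular, $\mathbb E_\theta[\tau]/L\to2\sigma^2T_\theta^\star$ as $\delta\downarrow0$. For fixed $K$ and $w$, planning through round $t$ takes $\mathrm{poly}(N,\rho,\log t)\,t^{3/4}$ operations in total.*

The proof is in App. C.

**Computational cost.** JT-TaS uses rounding resolution of order $1/\log t$. This makes its planning cheaper in $t$, but the resolution reaches $\Delta_{\min}$ only after a time exponential in $1/\Delta_{\min}$. At our accuracy $1/k$, the bound for its gap recursion would sum to order $t^{3/2}$. Envelope messages keep the total sublinear.

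## 7 CONCLUSION

Envelope messages remove reward ranges and gaps from the cost of computing the characteristic time, and lower the accuracy exponent from $2$ to $1/2$. This exponent is optimal for message size. For running time, its optimality is established only relative to Subset Sum. It remains open whether exponent $1/2$ is attainable on every JT with a prefactor polynomial in $M$ and $\rho$. We have not evaluated the method numerically.

## A PROOFS FOR THE ENVELOPE REPRESENTATION

### A.1 Auxiliary lemmas

*Proof of Lemma 2.* From the leaves upward, compute

$$F_C(y)=\theta_C(y)+\sum_{C'\text{ child of }C}V_{C'}(y_{S_{C'}}),\qquad V_C(z)=\max_{y:\,y_{S_C}=z}F_C(y).$$

Set $g_C(y)=V_C(y_{S_C})-F_C(y)\ge0$. The sum $\sum_Cg_C(a_C)$ telescopes to $\max_b\theta(b)-\theta(a)$. Every separator assignment has an extension with $g_C=0$. Choosing these extensions from the root downward gives a maximizer $a^\star$.

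We claim that

$$\min_{a\ne a^\star}\Delta(a)=\min\{g_C(y):\ C\text{ a bag},\ y_{S_C}=a^\star_{S_C},\ y\ne a_C^\star\}.$$

For "$\ge$", take a highest bag on which $a$ differs from $a^\star$. For "$\le$", extend $y$ by zero-gap choices below $C$ and by $a^\star$ elsewhere. The maximizer is unique exactly when this minimum is positive. □

Fix an integer $m\ge2$ and a cap $U>0$. The points

$$\Delta_{\min}\big(2^i(1+j/m)-1\big),\qquad i\ge0,\quad 0\le j<m,$$

cut $[0,\infty)$ into half-open *cells*. At most $G=m(1+\log_2(1+U/\Delta_{\min}))$ cells meet $[0,U]$. Points $x,x'$ in the same cell satisfy

$$|x-x'|\le(\Delta_{\min}+x)/m.\tag{3}$$

**Lemma 7** (Pruning). *Let $P$ be a nonempty list of records $p=(g_p,c_p)$ with $g_p\in[0,U]$. For $t>0$, put $f_p(s)=t(s+g_p)^2-c_p$. In $O(|P|\log|P|+G)$ operations one can select at most $2G$ records with the following property. For each $s\in[0,U]$, there are a minimizer $p\in P$ of $f_p(s)$ and a selected record $p'$ such that $g_p$ and $g_{p'}$ share a cell and*

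$$f_{p'}(s)\le f_p(s)+\frac{2t}{m^2}(\Delta_{\min}+s)(\Delta_{\min}+g_{p'}).\tag{4}$$

*Proof.* Let $p(s)$ be the minimizer at $s$, with ties broken first by smallest gap and then by list order. The difference $f_{p'}-f_p$ is affine with slope $2t(g_{p'}-g_p)$. Comparing optimality at two points therefore shows that $g_{p(s)}$ is nonincreasing in $s$.

Label $s$ by the pair consisting of the cell of $s$ and the cell of $g_{p(s)}$. Both coordinates are monotone, so at most $2G$ labels occur. For each label, choose one point $s'$ carrying it and select $p(s')$.

Given $s$, let $s'$ be the chosen point with the same label. Put $p=p(s)$ and $p'=p(s')$. Since $f_{p'}(s')\le f_p(s')$,

$$f_{p'}(s)-f_p(s)\le2t\,|s-s'|\,|g_{p'}-g_p|.$$

Applying (3) to both factors gives (4).

To compute the selection, subtract $ts^2$ from each $f_p$. Build the lower envelope of the resulting lines by sorting their slopes, and sweep it together with the cells. □

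**Lemma 8** (Paths; cf. Korach and Solel, 1993). *A JT of width $w$ can be converted in polynomial time into a path-shaped JT whose bags have at most $(w+1)(1+\log_2N)$ agents.*

*Proof.* A single bag is already a path. Otherwise, remove a centroid bag $C$ and recursively convert the components, each of which has at most half the bags. Concatenate the resulting paths and add $C$ to every bag.

An agent in $C$ now occurs everywhere, and any other agent occurs in only one component. So the result is a JT. The number of bags does not increase, and there are at most $1+\log_2N$ recursion levels. □

### A.2 Proof of Proposition 3: the competitor test

Every cost is at most $\bar c=2\rho/v_{\min}$. Set

$$U=\bar c\,\Delta_{\min},\qquad m=\lceil3\sqrt{N/\varepsilon}\rceil,\qquad t_j=t\Big(1-\frac{j\varepsilon}{2N}\Big)\quad(0\le j\le2N).$$

**The recursion.** We maintain a partition of the bags into *pieces*, each with a set of *boundary* agents. For each boundary assignment, a piece has a table of records. A record represents an assignment of the piece's agents, stored through back-pointers. It carries the exact sums $g$ of the $g_C$ and $c$ of the $c_C$ over the piece.

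Initially each bag $C$ is a piece with boundary $C$ and one record per table. Process the bags from the leaves upward, performing the following stages at $C$.

- *Merge.* For each child $C'$ in turn, absorb its piece into the piece of $C$, whose boundary remains $C$. The candidates for an assignment $y$ are all sums of a current record for $y$ and a child record for $y_{S_{C'}}$.
- *Project.* Shrink the boundary to $S_C$. The candidates for $z$ are the records of all $y$ with $y_{S_C}=z$.

Because the bags containing an agent form a subtree, a non-boundary agent of a piece occurs in no other piece. Hence every candidate represents a valid assignment.

There are fewer than $2N$ stages. At stage $j$, delete candidates with $g>U$, and prune each nonempty candidate list by Lemma 7 with parameter $t_{j-1}$. At the end, return any root record with $c>(1-\varepsilon)tg^2$. If there is none, assert $T_\theta(v)\le t$.

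**Correctness.** A returned record has positive cost, so it is a competitor with the required property. Now suppose $T_\theta(v)>t$. We prove the following invariant by induction.

> After stage $j$, some action $a^j$ satisfies $c_v(a^j)>t_j\Delta(a^j)^2$, and its restriction to every piece is a stored record.

This holds for $j=0$. At stage $j$, the restriction of $a^{j-1}$ to the piece being formed is a candidate. Let $s\ge0$ and $b$ be the gap and cost of $a^{j-1}$ on all other pieces. Since $t_{j-1}\ge t/2\ge2/\Delta_{\min}^2$,

$$\Delta(a^{j-1})^2<\bar c/t_{j-1}\le U^2.$$

Local gaps are nonnegative, so $s\le U$ and this candidate is not deleted.

Take the records $p,p'$ given by Lemma 7 for this list and this $s$. Either can be substituted into $a^{j-1}$ without affecting any other piece. By minimality, $f_p(s)-b<0$. The action obtained from $p$ therefore has positive cost and is a competitor, so $s+g_p\ge\Delta_{\min}$.

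Let $a^j$ be the action obtained from $p'$. If $a^j=a^\star$, then $s=g_{p'}=0$, and (3) gives $s+g_p\le\Delta_{\min}/m$, a contradiction. Hence $\Delta(a^j)=s+g_{p'}\ge\Delta_{\min}$, and

$$(\Delta_{\min}+s)(\Delta_{\min}+g_{p'})\le\Big(\Delta_{\min}+\frac{\Delta(a^j)}2\Big)^2\le\frac94\Delta(a^j)^2.$$

By (4),

$$t_{j-1}\Delta(a^j)^2-c_v(a^j)=f_{p'}(s)-b<\frac{9t}{2m^2}\Delta(a^j)^2\le\frac{t\varepsilon}{2N}\Delta(a^j)^2.$$

This proves the invariant. At the last stage $t_j\ge(1-\varepsilon)t$, so the pass returns a competitor.

**Cost.** Tables have at most $E=2G$ records. The merges treat at most $M$ lists, each with at most $E^2$ candidates. The projections treat at most $ME$ candidates in total. If the JT is a path, root it at an end. Each merge then combines a single record with a child table, giving at most $E$ candidates. Lemmas 2 and 7 give the stated bounds.

Every number in the pass is a fixed-degree rational expression in its parameters and in sums of polynomially many means or reciprocals. Bit lengths therefore stay polynomial.

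**Evaluation.** Put $\eta=\varepsilon/8$ and start with $[t_-,t_+]=[4/\Delta_{\min}^2,\ \bar c/\Delta_{\min}^2]$. Run the pass at the midpoint with accuracy $\eta$. Move $t_-$ to the midpoint if a competitor is returned, and move $t_+$ there otherwise. This preserves $(1-\eta)t_-\le T_\theta(v)\le t_+$. After $O(\log(\bar c/\eta))$ passes we have $t_+\le(1+\eta)t_-$, and hence $t_+\le(1+\varepsilon)T_\theta(v)$. □

### A.3 Proof of Theorem 4: optimizing the allocation

We use the central-cut ellipsoid method in the following form (Grötschel et al., 1988, Sec. 3.2). It starts from a ball of radius $R$ in a rational affine space of dimension at most $M$. For $0<r<R$, it makes $O(M^2\log(MR/r))$ queries, using polynomial precision and work. Each query is answered by a half-space whose boundary contains the query point. At the end, the intersection of the initial ball with these half-spaces contains no ball of radius $r$.

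Let $\eta=\varepsilon/8$, and let $\mu^0$ be the uniform bag marginals. Work in the affine space defined by the equalities of $\mathcal M$. There, $\mathcal M$ contains the ball of radius $K^{-(w+1)}$ around $\mu^0$ and lies in the ball of radius $R=\sqrt N$. Take $r=\eta K^{-(w+1)}$. Initialize $\mathcal B$ with a competitor of gap $\Delta_{\min}$, so that $T_{\mathcal B}^\star\ge4/\Delta_{\min}^2$.

**One run at level $t$.** Answer a query $\mu$ as follows.

1. If some coordinate violates $\mu\ge\eta\mu^0$, cut with that coordinate.
2. Otherwise $v^\mu_{\min}\ge\eta/d$. Run Prop. 3 at level $t$ with accuracy $\eta$. If it asserts $T_\theta(v^\mu)\le t$, the run *succeeds* with $\mu$.
3. If it returns $a$, add $a$ to $\mathcal B$. Cut with the gradient at $\mu$ of the convex function $\mu'\mapsto c_{v^{\mu'}}(a)$.

The run *fails* if it exhausts its queries, or if this gradient vanishes on the affine space.

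With $\mathcal B$ taken at the end of the run, every cut retains the set

$$\mathcal K=\{\mu'\in\mathcal M:\ \mu'\ge\eta\mu^0,\ \ c_{v^{\mu'}}(a)\le(1-\eta)t\Delta(a)^2\ \text{ for all }a\in\mathcal B\}.$$

A vanishing gradient implies that $\mathcal K$ is empty. So after any failure, $\mathcal K$ contains no ball of radius $r$.

Suppose that $T^\star_{\mathcal B}\le(1-3\eta)t$, and let $\mu^\star$ attain it. Costs are nonincreasing and homogeneous of degree $-1$ in the allocation, and $1-3\eta\le(1-\eta)(1-2\eta)$. Therefore

$$(1-2\eta)\mu^\star+\eta\mu^0+\eta\mathcal M\subseteq\mathcal K.$$

The left side contains a ball of radius $r$. Thus failure implies $T_{\mathcal B}^\star>(1-3\eta)t$, and later additions to $\mathcal B$ preserve this inequality.

**Bisection.** Start with $[t_-,t_+]=[4/\Delta_{\min}^2,\ 2d/\Delta_{\min}^2]$ and stored point $\mu=\mu^0$. Perform a run at the midpoint. On success, lower $t_+$ to it and store the new point. On failure, raise $t_-$ to it. By (2) and the preceding paragraph, we always have

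$$(1-3\eta)t_-\le T^\star_{\mathcal B}\le T^\star_\theta\le T_\theta(v^\mu)\le t_+.$$

After $O(\log(d/\eta))$ runs, $t_+\le(1+\eta)t_-$. Since $(1+\eta)/(1-3\eta)\le1+\varepsilon$, we may return $\overline T=t_+$.

**Cost.** There are $O(M^2\log^2(Md/\varepsilon))$ passes, each adding at most one competitor. Each has $E=O(\sqrt{N/\varepsilon}\log(d/\varepsilon))$. Running them on the given JT yields the $\varepsilon^{-1}$ bound.

A pass uses only $v^\mu$, so it may run on a different JT from the one defining $\mathcal M$. A path-shaped JT of width $w'$ yields the bound with $K^{w'+1}\varepsilon^{-1/2}$. Lemma 8 always supplies one with $K^{w'+1}\le(2N)^{(w+1)\log_2K}$. □

## B PROOFS OF THE LOWER BOUNDS

Both constructions place the gap-cost pairs of a family of competitors on a line tangent to a parabola. They use the identity

$$\frac{1+2\xi}{(1+\xi)^2}=1-\frac{\xi^2}{(1+\xi)^2}.\tag{5}$$

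We specify each mean by its negative, called the *loss*. In both constructions $a^\star$ is the all-zero action.

### B.1 Proof of Theorem 5(a): message size

Let $n\ge2$ be the largest power of two with $200n^2\le1/\varepsilon$. Take a binary agent $z$ and two groups of $\log_2n$ binary agents. Read the groups as integers $x,y\in\{0,\dots,n-1\}$. The scopes are $(z,x)$ and $(z,y)$.

Give both factors the same marginal. Set $v(1,x)=1/(2(n+x))$ and $v(0,0)=1/(2n)$, and spread the remaining mass equally over the other configurations. The two marginals agree on $z$, so $v\in\mathcal V$. Every entry is at least $1/(4n)\ge\sqrt\varepsilon$.

Put $\Gamma=10n-2$. The first party holds a set $X\subseteq\{0,\dots,n-1\}$ and assigns these losses:

- loss $0$ to $(0,0)$;
- loss $\frac12+\big(x-\frac{n-1}2\big)/\Gamma$ to $(1,x)$ for $x\in X$;
- loss $2$ to every other configuration.

The second party does the same with a set $Y$.

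Consider $(1,x,y)$ with $x\in X$ and $y\in Y$, and put $\xi=(x+y-n+1)/\Gamma$, so that $|\xi|\le1/10$. This action has gap $1+\xi$ and cost $8n+2(x+y)=\Gamma(1+2\xi)$. Every other competitor has gap at least $2$ and cost at most $16n$, hence ratio at most $\Gamma/2$.

By (5), $T_\theta(v)=\Gamma$ if $X$ meets $n-1-Y$. Otherwise $T_\theta(v)\le\Gamma(1-1/(2\Gamma^2))$. Since $\varepsilon\le1/(2\Gamma^2)$, the protocol distinguishes the two cases. It thus solves set disjointness on $n$ elements, which requires $\Omega(n)$ bits of bounded-error randomized communication (Kalyanasundaram and Schnitger, 1992). □

### B.2 Proof of Theorem 5(b): reduction from Subset Sum

Here the allocation is optimized, so the instance itself must enforce the tangent configuration. We do this with an explicit dual certificate.

**Step 1: balanced partition.** We may assume the items are positive and at most $B$. Let $\Sigma$ be their sum. Append the item $|\Sigma-2B|$ and $m+1$ zeros. This gives $n=2m+2$ integers $b_i\ge0$ with total $W\le nB$. The original instance is a yes-instance exactly when some $S\subseteq[n]$ has $|S|=n/2$ and $\sum_{i\in S}b_i=W/2$.

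**Step 2: a reference allocation.** The agents are $z$ and $x_i,y_i,u_i$ for $i\in[n]$. The scopes $(z,x_i)$, $(x_i,y_i)$ and $(z,u_i)$ form a tree.

For $r\in[1/5,1/4]$, put $q=(1/2-r)^{-2}$ and $\pi=2r^{-2}-q$. Define $p,p',o,o'$ by

$$p+p'=1-r,\qquad \pi(p^2-p'^2)=1,\qquad o+o'=\tfrac12,\qquad q(o^2-o'^2)=2.$$

On this interval, $100/9\le q\le16\le\min\{\pi,r^{-2}\}$. It follows that $1/3\le p'<p<1/2$ and $7/100\le o'<o$.

The rational function

$$\gamma(r)=\frac2r+\frac1p-\frac1{1/2-r}$$

is continuous there, with $\gamma(1/4)=32/5$ and $\gamma(1/5)>8$. Let $r_i$ be the smallest point of the interval with $\gamma(r_i)=\gamma_i:=7+b_i/W$.

The following table, evaluated at $r=r_i$, defines an allocation $v^\circ$ and *prices* $\varphi$.

| Scope | Configurations | $v^\circ$ | $\varphi$ |
|---|---|---|---|
| $(z,x_i)$ | $00,\ 10,\ 11$ | $\frac12,\ \frac12-r,\ r$ | $8,\ q,\ r^{-2}$ |
| $(x_i,y_i)$ | $00,\ 01,\ 10$ | $p,\ p',\ r$ | $\pi,\ \pi,\ r^{-2}$ |
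| $(z,u_i)$ | $00,\ 01,\ 10$ | $o,\ o',\ \frac12$ | $q,\ q,\ 8$ |

All other configurations are *penalized*, and have zero mass and zero price. The marginals agree on $z$ and on each $x_i$, so $v^\circ\in\mathcal V$.

For $(z,x_i)\in\{00,10,11\}$, the three factors of item $i$ have total price at most $8+\pi+q=8+2r^{-2}$. Equality holds when none of them is penalized. For $(z,x_i)=01$, the total is at most $r^{-2}+q\le2r^{-2}$. Replacing an action outside $\{0,1\}$ by $0$ cannot lower the price. Hence, for every $v\in\mathcal V$,

$$\langle\varphi,v\rangle\le\langle\varphi,v^\circ\rangle=\sum_i(8+2r_i^{-2})=:\Phi\le58n.\tag{6}$$

**Step 3: a dual certificate.** Let $a^S$ be the action with $z=1$, with $x_i=1$ exactly for $i\in S$, and with all $y_i=u_i=0$. Adding $i$ to $S$ raises its cost under $v^\circ$ by $\gamma_i$. Define

$$\Gamma=c_{v^\circ}(a^\varnothing)+\frac12\sum_i\gamma_i,\qquad \xi_S=\frac1{4\Gamma}\Big(\sum_{i\in S}\gamma_i-\sum_{i\notin S}\gamma_i\Big).$$

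Then $c_{v^\circ}(a^S)=\Gamma(1+2\xi_S)$, $|\xi_S|\le1/2$, and $\Gamma\ge7n/2$.

An *anchor* is an action in which a single $y_i$ or a single $u_i$ is $1$ and all other agents play $0$. For any $S$, define weights $\lambda_a$ as follows:

- weight $1$ on each of $a^S$ and $a^{[n]\setminus S}$;
- weight $\pi p'^2$ on the anchor of $y_i$;
- weight $qo'^2$ on the anchor of $u_i$.

In $\sum_a\lambda_ac_v(a)$, the coefficients of the reciprocals in the three table rows are

$$(2,1,1),\qquad(1+\pi p'^2,\ \pi p'^2,\ 1),\qquad(2+qo'^2,\ qo'^2,\ 2).$$

The coefficient of $1/v_j$ thus equals $\varphi_j(v_j^\circ)^2$ for every configuration $j$. Using $(v_j^\circ)^2/v_j\ge2v_j^\circ-v_j$ and (6), we get

$$\sum_a\lambda_ac_v(a)\ge2\Phi-\langle\varphi,v\rangle\ge\Phi=\sum_a\lambda_ac_{v^\circ}(a)\qquad(v\in\mathcal V).\tag{7}$$

The two complementary actions contribute $2\Gamma$ to the right side. In particular, $\Gamma\le29n$.

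**Step 4: the means.** Set $\eta=(200nW)^{-2}$, $\zeta=\eta/18$ and $P=6nK^2/\zeta$. Assign the following losses.

- On $(z,x_i)$, configurations $10$ and $11$ get $\sqrt{\Gamma(1-\eta)}\,\big(\frac1n\mp\frac{\gamma_i}{4\Gamma}\big)$, respectively.
- On $(x_i,y_i)$, configuration $01$ gets $\sqrt{1/p+1/p'}$.
- On $(z,u_i)$, configuration $01$ gets $\sqrt{1/o+1/o'}$.
- Penalized configurations get $P$, and all remaining ones get $0$.

The losses in the first line are positive, because $\gamma_i\le8$ and $\Gamma\ge7n/2$. Every anchor satisfies $\Delta(a)^2=c_{v^\circ}(a)$, and $\Delta(a^S)=\sqrt{\Gamma(1-\eta)}\,(1+\xi_S)$.

A competitor with no penalized configuration is a combination of anchors and at most one $a^S$. These components differ from $a^\star$ on disjoint sets of factors, so their costs add and their gaps add. In particular, $a^\star$ is the unique best action and $\Delta_{\min}\ge1$.

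**Step 5: yes-instances.** Choose a balanced partition $S$. Then $\xi_S=\xi_{[n]\setminus S}=0$, so $\sum_a\lambda_a\Delta(a)^2=\Phi-2\Gamma\eta$. By (7) and $2\Gamma/\Phi\ge7/58>1/9$,

$$T_\theta^\star\ge\frac{\Phi}{\Phi-2\Gamma\eta}\ge\frac1{1-\eta/9}.$$

**Step 6: no-instances.** The signed sum of the $\gamma_i$ has absolute value at least $13$ when $|S|\ne n/2$, and at least $1/W$ otherwise. Hence $|\xi_S|\ge1/(116nW)$ for every $S$, and

$$\xi_S^2/(1+\xi_S)^2\ge(174nW)^{-2}\ge\eta.$$

By (5), $c_{v^\circ}(a^S)\le\Delta(a^S)^2$. By the additivity in Step 4, the same inequality holds for every competitor with no penalized configuration.

Now take $v=(1-\zeta)v^\circ+\zeta v^0$. These competitors have ratio at most $1/(1-\zeta)$. Every other competitor has gap at least $P$ and cost at most $3n\cdot2K^2/\zeta=P$. Therefore $T_\theta^\star\le1/(1-\eta/18)$.

**Step 7: finite precision.** Each $r_i$ is a root of a rational polynomial of fixed degree. So in polynomial time we can round each mean to $O(\log(nW))$ bits, with error at most $\eta/(10^4n)$. Each gap then changes by a relative amount at most $6\eta/10^4$, and $T^\star_\theta$ changes by a factor within $1\pm\eta/500$.

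Take $\varepsilon=\eta/40$, so that $1/\varepsilon=O(m^4B^2)$. Any number in $[T^\star_\theta,(1+\varepsilon)T_\theta^\star]$ exceeds $1+\eta/10$ on yes-instances and lies below it on no-instances. □

## C PROOFS FOR ENVELOPE TRACK-AND-STOP

### C.1 Auxiliary lemmas

We have $1/c_v(a)=\min\{\sum_jv_jh_j^2:\sum_jh_j=1\}$, where $j$ ranges over the coordinates appearing in $c_v(a)$. So $I_\theta$ is a minimum of linear functions with nonnegative coefficients. It is therefore monotone, homogeneous and superadditive.

For a positive vector $\mathbf n$, write $D_{\mathbf n}(\vartheta,\vartheta')=\sum_j\mathbf n(j)(\vartheta_j-\vartheta_j')^2/(2\sigma^2)$.

**Lemma 9** (Perturbation). *Suppose $\vartheta$ has a unique best action and $D_{\mathbf n}(\vartheta,\vartheta')\le r^2I_\vartheta(\mathbf n)$, with $0\le r<1$. Then $\vartheta'$ has the same unique best action, and $(1-r)^2I_\vartheta(v)\le I_{\vartheta'}(v)\le(1+r)^2I_\vartheta(v)$ for every $v$.*

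*Proof.* Measure gaps and costs from the best action of $\vartheta$. By Cauchy–Schwarz, the squared change in the gap of $a$ is at most $2\sigma^2c_{\mathbf n}(a)D_{\mathbf n}(\vartheta,\vartheta')\le r^2\Delta_\vartheta(a)^2$. So each gap is multiplied by a factor in $[1-r,1+r]$, while the costs are unchanged. □

**Lemma 10** (Deviation). *Let $D_k=D_{\mathbf n_k}(\hat\theta_k,\theta)$. For every $x>0$, $\mathbb P_\theta(\exists k:D_k>\beta(t_k,x))\le e^{-x}$.*

*Proof.* We use the standard method of mixtures (see Abbasi-Yadkori et al., 2011). At time $t$, let $n_j$ be the count of coordinate $j$, and let $\sigma X_j$ be the sum of its centered rewards. For each $\lambda\in\mathbb R^d$, $\exp\sum_j(\lambda_jX_j-\lambda_j^2n_j/2)$ is a martingale.

Integrate over independent $\lambda_j\sim\mathcal N(0,1/\omega)$ and apply Ville's inequality. With probability at least $1-e^{-x}$, for all $t$,

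$$\sum_j\frac{X_j^2}{2(n_j+\omega)}\le x+\frac d2\log(1+t/\omega).$$

After initialization $n_j\ge1$, so $\sum_jX_j^2/(2n_j)$ is at most $1+\omega$ times the left side. Take $\omega=1/(1+x)$. □

### C.2 Proof of Theorem 6

**Implementation and cost.** To carry out step 4, choose a joint action whose bag entries in $\mu$ are all positive. Consistency allows this, working from the root downward. Subtract the largest possible multiple of that action's bag indicators. This preserves consistency and zeroes an entry, so the process ends after at most $M$ steps. Carathéodory reduction by Gaussian elimination then leaves at most $d$ actions, since $\dim\mathcal V<d$.

Block $k$ has between $k$ and $k+d$ rounds. Hence

$$t_k\le k^2/2+dk,\qquad I_\theta(\mathbf n_k)\ge\sum_{j<k}j\,I_\theta(\nu_j).\tag{8}$$

Only $O(\sqrt t)$ blocks start by round $t$. For fixed $K$ and $w$, planning block $k$ costs $\mathrm{poly}(N,\rho,\log t)\sqrt k$ operations. Summing gives the $t^{3/4}$ bound.

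**Correctness.** With probability at least $1-\delta$, we have $D_k\le\beta(t_k,L)$ for all $k$. On this event, stopping implies $D_k<Z_k$. Lemma 9 then shows that the recommendation is $a^\star$. Almost-sure stopping follows from the expectation bound below.

**Good events.** Consider the sampling process continued without stopping. Let $\mathcal G_k$ be the event that

$$D_j\le\beta(t_j,8\log(j+1))\quad\text{for all }j\in[\sqrt k,k].$$

Lemma 10 gives $\mathbb P_\theta(\mathcal G_k^c)\le k^{-3}$. All these thresholds are at most

$$\bar\beta=\beta\big(k^2/2+dk,\ 8\log(k+1)\big)=O(d\log(dk)).$$

Put $h=\sqrt{96d\Lambda\bar\beta}$, and work on $\mathcal G_k$.

*(a) Every late target is informative.* Let $j\in[\sqrt k,k]$, and suppose the test in step 3 passes. Then $r_j=\sqrt{D_j/Z_j}\le1/4$. Lemma 9 and Thm. 4 give

$$\Lambda I_\theta(\nu_j)\ge\frac{(1-r_j)^2}{(1+r_j)^2(1+1/j)}\ge\max\Big\{\frac16,\ 1-4r_j-\frac1j\Big\}.\tag{9}$$

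If the test fails, (2) gives $\Lambda I_\theta(\nu_j)\ge2/d$. In both cases, $\Lambda I_\theta(\nu_j)\ge1/(3d)$.

*(b) Later targets are nearly optimal.* Let $j\in[2\sqrt k,k]$. The integers in $[j/2,j)$ sum to at least $j^2/8$. So (8) and (a) give

$$I_\theta(\mathbf n_j)\ge\frac{j^2}{24d\Lambda}=\frac{4\bar\beta j^2}{h^2}.$$

If $j\ge6h$, Lemma 9 applies at $\theta$ with $r=1/12$. It yields $Z_j\ge\bar\beta j^2/h^2\ge36\bar\beta$. Then $\underline Z_j\ge18\bar\beta$, so the test passes, and $r_j\le h/j$. By (9),

$$j\Lambda I_\theta(\nu_j)\ge j-6h-1.$$

This inequality is trivial when $j<6h$.

*(c) Evidence.* The positive integers below $2\sqrt k$ sum to at most $3k$. Summing (b) in (8) therefore gives

$$2\Lambda I_\theta(\mathbf n_k)\ge k(k-12h-9).$$

Suppose $k>13h+10$. Then $\sqrt{2\Lambda I_\theta(\mathbf n_k)}\ge k-12h-9>h\ge\sqrt{2\Lambda D_k}$. Lemma 9 gives $\sqrt{Z_k}\ge\sqrt{I_\theta(\mathbf n_k)}-\sqrt{D_k}$, and hence

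$$\sqrt{2\Lambda\underline Z_k}\ge(1-1/k)(k-13h-9)\ge k-13h-10.$$

**Expected stopping time.** We have $\beta(t_k,L)\le L+O(d\log(dk(1+L)))$. By (c), there is a universal $C_1$ such that, on $\mathcal G_k$, the learner has stopped by check $k$ whenever

$$k-\sqrt{2\Lambda L}>C_1d\sqrt{(1+\Lambda)\log(dk(1+L))}.\tag{10}$$

Let $\ell=\log(d(1+\Lambda)(1+L))\ge1$ and

$$k_0=\big\lceil\sqrt{2\Lambda L}+C_2d\sqrt{(1+\Lambda)\ell}\,\big\rceil.$$

Then $k_0\le(C_2+3)e^{2\ell}$, so $\log(dk_0(1+L))\le(3+\log(C_2+3))\ell$. Thus (10) holds at $k_0$ for a large universal $C_2$. The ratio of its left side to its right side increases with $k$ from there, so (10) holds for all $k\ge k_0$.

A block $k\ge k_0$ is therefore played only on $\mathcal G_k^c$. Consequently,

$$\mathbb E_\theta[\tau]\le\frac{k_0^2}2+dk_0+\sum_{k\ge k_0}\frac{k+d}{k^3}\le\frac{(k_0+3d)^2}2.$$

This is the stated bound. Dividing by $L$ and applying Thm. 1 gives the limit. □
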